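# An optimal one-sweep replacement for the W-mapping in algorithms for fixed point, mixed equilibrium and variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Witthayarat, Cho and Kumam approximate a common solution of a mixed equilibrium problem, two variational inclusions and the fixed point problems of nonexpansive mappings $T_k$ in a Hilbert space. The $T_k$ enter through a W-mapping with weights $\lambda_k\le b<1$. We show that, with the best control parameters, the worst-case residual of $T_k$ ($k\ge2$) after $n$ steps has order $\min\{1,(n\lambda_1\cdots\lambda_k)^{-1/2}\}$. Thus only $O(\log n)$ of the mappings are controlled.

We then consider all schemes that evaluate each of $m$ mappings once, use fixed affine combinations and preserve nonexpansiveness. We compute their condition numbers $\kappa_k$. For large $n$, the optimal residual order is $\sqrt{\kappa_k/n}$ among deterministic methods that see only the combined operator. We give an exact variational formula for the least value of $\max_k\kappa_k$. This value is $(\frac2\pi\log m+O(1))^2$, whereas every W-mapping gives more than $m-1$. For infinite families, an explicit dyadic mapping retains strong convergence and gives residuals $O(\log(2k)/\sqrt n)$ in mean square for all $k\le n/2$.

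*Keywords:* Common fixed point; W-mapping; Viscosity iteration; Lower bound; Triangular truncation.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $T_1,T_2,\dots:H\to H$ are nonexpansive. Given $\Theta:H\times H\to\mathbb R$, $\varphi:H\to\mathbb R$ and $F:H\to H$, the mixed equilibrium problem asks for a point $x$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in H.$$
Its solution set is written $EP$. For $A:H\to H$ and $R:H\to2^H$, the solution set of the variational inclusion $0\in Ax+Rx$ is written $I(A,R)$.

A family of mappings is usually handled by merging it into one mapping whose fixed points are the common fixed points. Bruck [2] used convex combinations. Kuhfittig [8] used a nested construction, which Shimoji and Takahashi [17] developed for infinite families. This is the W-mapping $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad 0<\lambda_k<1 .$$

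Extending an algorithm of Yao, Cho and Liou [19], Witthayarat, Cho and Kumam [18] studied the iteration
$$\begin{aligned}V&=J_{R,s_1}(I-s_1A)\,J_{R,s_2}(I-s_2B)\,S_r(I-rF),\\ x_{n+1}&=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\nu G)]M_nVx_n,\end{aligned}\tag{1.1}$$
with $M_n=W_n$ and $\lambda_k\le b<1$. Here $J_{R,s}$ and $S_r$ are resolvents, $f$ is a contraction and $G$ is strongly positive. They obtained strong convergence to a point of
$$\Omega=\bigcap_k\operatorname{Fix}(T_k)\cap EP\cap I(A,R)\cap I(B,R).$$

For one nonexpansive mapping the speed of such iterations is now understood. Sabach and Shtern [16] proved an $O(1/n)$ residual bound, Lieder [9] found the sharp constant for Halpern's iteration, and Park and Ryu [14] proved a matching lower bound.

For a family, these results control only the merged mapping. Estimates for the individual residuals $\|x-T_kx\|$ were given by Cegielski and Zalas [3] for convex combinations and products, and by Khan and Kohlenbach [7] for Kuhfittig's iteration. We know of no earlier work that determines how much must be lost in merging.

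We measure this loss by the least $\kappa_k$ such that the merged mapping $M$ satisfies
$$\|x-T_kx\|^2\le2\kappa_k\langle x-Mx,x-p\rangle\tag{1.2}$$
for all nonexpansive families in Hilbert spaces, all $x$ and all common fixed points $p$. For $m$ mappings, the arithmetic mean, the cyclic product of the mappings $\frac12(I+T_k)$ and every W-mapping have $\max_k\kappa_k>m-1$.

Our main result, Theorem 3.1, finds the optimum over all schemes that evaluate each mapping once, use fixed affine combinations and preserve nonexpansiveness. It is $(\frac2\pi\log m+O(1))^2$. Theorems 3.2–3.4 turn the numbers $\kappa_k$ into upper and lower bounds for (1.1). Methods that adapt to the individual residuals, or evaluate a mapping repeatedly within one sweep, are outside the scope of our lower bounds.

Several ideas come from elsewhere.

- The nonexpansiveness criterion in Lemma 2.5 is the contractivity condition of Dahlquist and Jeltsch [4] for Runge–Kutta methods. Triangular descriptions of one-evaluation methods also occur in operator splitting [11].
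- The upper trigonometric sum in Theorem 3.1 is a Schur multiplier norm computed by Mathias [10]. Triangular truncation also produces a logarithm in Oswald's analysis of SOR [13].
- Our dyadic mapping uses Rademacher–Menshov chaining, and Example 4.2 uses the square-root factorization of partial sums found, for instance, in [5].

## 2. Preliminaries

We assume that $\Omega\neq\emptyset$ and that the following conditions hold.

- $R$ is maximal monotone and $J_{R,s}=(I+sR)^{-1}$.
- $\Theta$ and $\varphi$ satisfy the hypotheses of [18]. We need only the following consequence [15]: for each $x$, exactly one point $z=S_rx$ satisfies $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y$, and $S_r$ is firmly nonexpansive.
- $A,B,F$ are inverse strongly monotone with constants $\eta_1,\eta_2,\eta_3$, and $s_1/\eta_1,\ s_2/\eta_2,\ r/\eta_3\in(0,2)$.
- $G$ is bounded and self-adjoint with $G\succeq\mu I$, $f$ is a $\rho$-contraction, $\mu,\gamma,\nu>0$, and $\tau:=1+\nu\mu-\gamma\rho>0$.

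The ranges printed in [18] are $r<2\rho$ and $\gamma\rho<(1+\nu)\mu$. We use those that its estimates require.

The control conditions are:

(C1) $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\inf\beta_n\le\sup\beta_n<1$;

(C3) $\alpha_n(1+\nu\|G\|)\le1-\beta_n$.

We write $\Lambda_k=\lambda_1\cdots\lambda_k$, and $\delta_1,\dots,\delta_m$ for the standard basis of $\mathbb R^m$.

**Lemma 2.1.** [1] *The mapping $V$ is nonexpansive and $\operatorname{Fix}(V)=EP\cap I(A,R)\cap I(B,R)$. There is $c_V>0$, depending only on the three step ratios, such that*
$$\|Vx-p\|^2\le\|x-p\|^2-c_V\|x-Vx\|^2,\quad x\in H,\ p\in\operatorname{Fix}(V).$$

These are the standard properties of a product of averaged mappings with a common fixed point.

**Lemma 2.2.** [6] *Let $a_n,\Gamma_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\varepsilon_n\to0$. Suppose that*
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n,\qquad a_{n+1}\le a_n-\Gamma_n+\varepsilon_n,$$
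*and that $\limsup\sigma_{n_j}\le0$ along every subsequence with $\Gamma_{n_j}\to0$. Then $a_n\to0$.*

Linear and quadratic forms on $\mathbb R^m$ extend to $H^m$, with inner products in place of products. Inequalities between quadratic forms are preserved, as one sees by taking coordinates.

**Lemma 2.3.** *Let $Q$ be positive semidefinite on $\mathbb R^m$, and let $l,l'$ be linear forms with $(l\pm l')^2\le\kappa Q$ for both signs. Then $(\|l(d)\|+\|l'(d)\|)^2\le\kappa Q(d)$ for all $d\in H^m$.*

*Proof.* By approximation and a change of variables, we may take $Q(\xi)=|\xi|^2$. Then $|l\pm l'|^2\le\kappa$. For suitable unit vectors $e,e'\in H$,
$$\|l(d)\|+\|l'(d)\|=\sum_j\langle d_j,l_je+l_j'e'\rangle .$$
Moreover,
$$\sum_j\|l_je+l'_je'\|^2\le|l|^2+|l'|^2+2|l\cdot l'|\le\kappa.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. The next fact is classical.

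**Lemma 2.4.** *If $E$ is a Stieltjes matrix, then so is $E^{1/2}$, and $E^{-1}$ has nonnegative entries.*

*Proof.* Write $E=c(I-P)$, where $P$ has nonnegative entries and $\|P\|<1$. Expand $(I-P)^{1/2}$ and $(I-P)^{-1}$ in powers of $P$. $\square$

An **$m$-scheme** consists of real numbers $a_{ji}$ $(1\le i<j\le m)$ and $q_1,\dots,q_m$. It generates a mapping $M$ by
$$v_j=x-\sum_{i<j}a_{ji}d_i,\qquad d_j=v_j-T_jv_j,\qquad Mx=x-\sum_{j=1}^mq_jd_j.\tag{2.1}$$
Equivalently, each evaluation point $v_j$, and the output, is a fixed affine combination of $x$ and the values $T_iv_i$ already computed. Negative coefficients are allowed. Any fixed order of evaluation is covered by relabelling.

The scheme is **admissible** if $M$ is nonexpansive for every nonexpansive family in every Hilbert space. Its **condition numbers** $\kappa_k\le\infty$ are then defined by (1.2). For $\xi\in\mathbb R^m$, put
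$$\psi_j(\xi)=\xi_j+2\sum_{i<j}a_{ji}\xi_i,\qquad Q(\xi)=\sum_jq_j\xi_j\psi_j(\xi).$$
With $\psi_j=\psi_j(d)$ and $w_j=\frac12(v_j+T_jv_j)$, we have
$$x-v_j=\tfrac12(\psi_j-d_j),\qquad x-T_jv_j=\tfrac12(\psi_j+d_j),\qquad x-w_j=\tfrac12\psi_j.\tag{2.2}$$

**Lemma 2.5.** *A scheme is admissible if and only if*
$$Q(\xi)\ge\Big(\sum_jq_j\xi_j\Big)^2,\quad\forall\xi\in\mathbb R^m.\tag{2.3}$$
*In that case, $\kappa_k$ is the least constant with $\max\{\xi_k^2,\psi_k(\xi)^2\}\le\kappa_kQ(\xi)$ for all $\xi$. In particular, $\kappa_k\ge1$.*

*Proof.* Run (2.1) from two points $x,x'$, and denote differences by a tilde. Then
$$\|\tilde v_j\|^2-\|\tilde v_j-\tilde d_j\|^2=2\langle\tilde d_j,\tilde x\rangle-\langle\tilde d_j,\tilde\psi_j\rangle.$$
Multiplying by $q_j$ and summing gives
$$2\Big\langle\sum_jq_j\tilde d_j,\tilde x\Big\rangle=Q(\tilde d)+\sum_jq_j\big(\|v_j-v_j'\|^2-\|T_jv_j-T_jv_j'\|^2\big).\tag{2.4}$$

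Assume (2.3). The choice $\xi=\delta_j$ gives $0\le q_j\le1$, so the last sum in (2.4) is nonnegative. Hence
$$\|Mx-Mx'\|^2\le\|\tilde x\|^2-Q(\tilde d)+\Big\|\sum_jq_j\tilde d_j\Big\|^2\le\|\tilde x\|^2 .$$
Taking $x'=p$ in (2.4) gives $Q(d)\le2\langle x-Mx,x-p\rangle$. Also,
$$\|x-T_kx\|\le\|x-T_kv_k\|+\|x-v_k\|.$$
By (2.2) and Lemma 2.3, $\kappa_k$ is at most the stated constant.

Conversely, fix $\xi\in\mathbb R^m$ and take $H=\mathbb C$, $p=0$, $x=1$. Use the real-linear isometries
$$O_jz=e^{-i\varepsilon\xi_j}z\quad(j\ne k),\qquad O_kz=e^{-i\varepsilon\xi_k}z\ \ \text{or}\ \ O_kz=e^{-i\varepsilon\psi_k(\xi)}\bar z.\tag{2.5}$$
For either choice, induction on $j$ gives $d_j=i\varepsilon\xi_j+O(\varepsilon^2)$ as $\varepsilon\downarrow0$. The last sum in (2.4) vanishes, so $\sigma=M(1)$ satisfies
$$1-\sigma=i\varepsilon\sum_jq_j\xi_j+O(\varepsilon^2),\qquad2(1-\operatorname{Re}\sigma)=\varepsilon^2Q(\xi)+O(\varepsilon^3).\tag{2.6}$$
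Admissibility gives $|1-\sigma|^2\le2(1-\operatorname{Re}\sigma)$, and hence (2.3).

To first order, $|1-O_k1|$ equals $\varepsilon|\xi_k|$ for the rotation and $\varepsilon|\psi_k(\xi)|$ for the reflection. Thus (1.2) and (2.6) give the matching lower bound for $\kappa_k$. Finally, $\xi=\delta_k$ shows that $\kappa_k\ge1$. $\square$

If all $\kappa_k$ are finite, then $Q$ is positive definite. Such schemes have a convenient matrix description. For a symmetric matrix $E$, define $\ell\in\mathbb R^m$ by
$$\ell_i=E_{ii}+2\sum_{j>i}E_{ji}.$$

**Lemma 2.6.** *The relation $Q=\psi^TE\psi$ is a bijection between schemes with positive definite $Q$ and positive definite matrices $E$. The scheme associated with $E$ is*
$$v_j=x+\frac2{E_{jj}}\sum_{i<j}E_{ji}(x-w_i),\qquad Mx=x-2\sum_i\ell_i(x-w_i).\tag{2.7}$$
*It is admissible if and only if $\ell^TE^{-1}\ell\le1$. In that case $\kappa_k\ge(E^{-1})_{kk}$, with equality if $E$ is a Stieltjes matrix.*

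*Proof.* The map $\xi\mapsto\psi$ is lower triangular with unit diagonal. Hence $q_j\xi_j=(L\psi)_j$ for a lower triangular matrix $L$ with diagonal $q$, and $E=\frac12(L+L^T)$.

Conversely, a positive definite $E$ determines $L$, and hence $q$ and $(a_{ji})$. Since $\sum_jq_j\xi_j=\ell^T\psi$, all assertions except the last equality follow from (2.2) and Lemma 2.5.

If $E$ is a Stieltjes matrix, write $E\delta_k/E_{kk}=\delta_k-y-y'$, where $y,y'\ge0$ are supported on $\{i<k\}$ and $\{i>k\}$, respectively. Then $\xi_k=(\delta_k-2y)^T\psi$. Since $y^T\delta_k=0$,
$$\max\frac{\xi_k^2}{Q}=(E^{-1})_{kk}-4y^TE^{-1}(\delta_k-y)=(E^{-1})_{kk}-4y^TE^{-1}y'.$$
By Lemma 2.4, this is at most $(E^{-1})_{kk}=\max\psi_k^2/Q$. $\square$

A *unit flow* is a family $c_{ij}\ge0$ $(0\le i<j\le m+1)$ such that $\sum_jc_{0j}=1$ and
$$c_j:=\sum_{i<j}c_{ij}=\sum_{l>j}c_{jl}>0,\quad1\le j\le m.$$
It defines the scheme
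$$w_0=x,\quad v_j=\frac1{c_j}\sum_{i<j}c_{ij}w_i,\quad w_j=\tfrac12(v_j+T_jv_j),\quad Mx=\sum_{i\le m}c_{i,m+1}w_i.$$
This scheme is admissible because it uses only convex combinations. It is (2.7) for the Stieltjes matrix given by
$$\psi^TE\psi=\frac14\sum_{i<j}c_{ij}(\psi_i-\psi_j)^2,\qquad\psi_0=\psi_{m+1}=0.\tag{2.8}$$
Indeed, $E_{jj}=c_j/2$, $E_{ij}=-c_{ij}/4$ and $\ell_i=c_{i,m+1}/2$.

Therefore $\kappa_k$ is four times the effective resistance between $k$ and $\{0,m+1\}$ in the network with conductances $c_{ij}$. By Cauchy–Schwarz, any path from $0$ to $k$ gives
$$\kappa_k\le4\sum_{(i,j)\text{ on the path}}c_{ij}^{-1}.\tag{2.9}$$

We can now define our replacement for $W_n$. Put $v_1=x$ and $w_j=\frac12(v_j+T_jv_j)$, where, for $j\ge2$,
$$v_j=\text{the arithmetic mean of the points }w_{j-2^l}\text{ with }l\ge0,\ 2^l\mid j,\ 2^l<j.$$
The **dyadic mapping** is $Z_nx=w_m$, where $m$ is the largest power of two not exceeding $n$. It needs at most $n$ evaluations, $O(n)$ vector operations and $O(\log 2n)$ stored vectors.

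**Lemma 2.7.** (1) *For $W_m$, with the convention $\lambda_{m+1}=0$,*
$$\kappa_1=\frac1{\lambda_1(1-\lambda_2)},\qquad\kappa_k=\frac1{\Lambda_k}\Big(\frac1{1-\lambda_k}+\frac{\lambda_{k+1}}{1-\lambda_{k+1}}\Big)\quad(2\le k\le m).$$
*For all weights in $(0,1)$, we have $\max_k\kappa_k>m-1$.*

(2) *For $Z_n$, every mapping $T_k$ that is used has $\kappa_k\le6\log_2^2(2k)$.*

*Proof.* (1) Put $\chi_k=x-T_kU_{m,k+1}x$. Then
$$d_k=\chi_k-\lambda_{k+1}\chi_{k+1},\qquad\psi_k=\chi_k+\lambda_{k+1}\chi_{k+1},\qquad q_k=\Lambda_k.$$
In the corresponding scalar coordinates,
$$Q=\lambda_1\chi_1^2+\sum_{k=2}^m\Lambda_k(1-\lambda_k)\chi_k^2.$$
Lemma 2.5 gives the formulas. The last assertion follows from $\sum_{k=2}^m\kappa_k^{-1}\le\sum_{k=2}^m(\Lambda_{k-1}-\Lambda_k)<1$.

(2) Set $c_{01}=c_{m,m+1}=1$. Between $2^s$ and $2^{s+1}\le m$, send flow $1/(s+1)$ along each of the $s+1$ paths with constant step $1,2,\dots,2^s$. This unit flow generates $Z_n$.

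If $2^s\le k<2^{s+1}$, follow the path $0,1,2,4,\dots,2^s$, and then add the remaining binary digits of $k$ in decreasing order. By (2.9),
$$\kappa_k\le4\big(1+\tfrac12s(s+1)+s(s+1)\big)\le6(s+1)^2.\qquad\square$$

## 3. Main Results

Let $\kappa^*(m)$ be the infimum of $\max_k\kappa_k$ over all admissible $m$-schemes. For $0\le t_1\le\dots\le t_m\le1$ and a probability vector $\omega$, put
$$X_{ij}=4(\min\{t_i,t_j\}-t_it_j),\qquad D=\operatorname{diag}(\omega),\qquad\Phi(t,\omega)=\operatorname{tr}\,(D^{1/2}XD^{1/2})^{1/2}.$$
The matrix $X$ is four times the covariance matrix of a Brownian bridge, so it is positive semidefinite.

**Theorem 3.1.** *For every $m\ge1$, the infimum $\kappa^*(m)$ is attained, and*
$$\sqrt{\kappa^*(m)}=\Phi_m:=\max_{t,\omega}\Phi(t,\omega).$$
*Moreover,*
$$\frac2\pi\log m+\frac13\le\frac1m\sum_{l=1}^m\csc\frac{l\pi}{2m}\le\sqrt{\kappa^*(m)}\le\frac1m\sum_{l=1}^m\csc\frac{(2l-1)\pi}{2m}\le\frac2\pi\log m+\frac65.\tag{3.1}$$

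*Proof.* There are five steps. We write $\|\cdot\|_1$ for the trace norm.

**Step 1.** *Every admissible scheme satisfies $\max_k\kappa_k\ge\Phi_m^2$.*

We may assume that all $\kappa_k$ are finite. Let $E$ be the matrix of Lemma 2.6. Because the $t_i$ are ordered,
$$\sum_{i,j}E_{ij}\min\{t_i,t_j\}=\ell^Tt.$$
Thus
$$\operatorname{tr}(EX)=4\ell^Tt-4t^TEt.\tag{3.2}$$
Admissibility gives $t^TEt\ge(\ell^Tt)^2$, so $\operatorname{tr}(EX)\le1$. By the Cauchy–Schwarz inequality for the trace norm,
$$\Phi(t,\omega)^2=\|X^{1/2}E^{1/2}\cdot E^{-1/2}D^{1/2}\|_1^2\le\operatorname{tr}(EX)\operatorname{tr}(DE^{-1})\le\max_k\kappa_k.$$

**Step 2.** *Every maximizer of $\Phi$ satisfies $0<t_1<\dots<t_m<1$ and $\omega_j>0$ for all $j$.*

A maximizer exists by compactness. For distinct interior points, $X$ is invertible, and the Green function formula for second differences gives
$$\xi^TX^{-1}\xi=\frac14\sum_{j=0}^m\frac{(\xi_{j+1}-\xi_j)^2}{t_{j+1}-t_j},\tag{3.3}$$
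where $t_0=0$, $t_{m+1}=1$ and $\xi_0=\xi_{m+1}=0$.

The nonzero eigenvalues of $D^{1/2}XD^{1/2}$ are those of the integral operator with kernel $4(\min\{s,t\}-st)$ for the measure with masses $\omega_j$ at $t_j$. If the assertion fails, this measure has at most $m-1$ atoms in $(0,1)$, of total mass at most one. Since $\Phi$ is homogeneous of degree $1/2$ in $\omega$, we then have $\Phi\le\Phi_{m-1}$, where $\Phi_0=0$.

It therefore suffices to prove $\Phi_m>\Phi_{m-1}$, which we do by induction. Clearly $\Phi_1=1$. For $m\ge2$, take a maximizer for $m-1$, multiply its masses by $1-\varepsilon$, and insert a new interior point of mass $\varepsilon$.

The matrix $X^{1/2}DX^{1/2}$ is affine in $\varepsilon$, has rank $m-1$ at $\varepsilon=0$, and has determinant of exact order $\varepsilon$. So its $m-1$ largest eigenvalues move by $O(\varepsilon)$ from positive values, and its smallest eigenvalue is at least $c\varepsilon$ for some $c>0$. Hence, for small $\varepsilon$,
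$$\Phi\ge\Phi_{m-1}+\sqrt{c\varepsilon}-O(\varepsilon)>\Phi_{m-1}.$$

**Step 3.** *Some admissible scheme has $\kappa_k=\Phi_m^2$ for all $k$.*

At a maximizer, put
$$Y=(D^{1/2}XD^{1/2})^{1/2},\qquad E=\Phi_m^{-1}D^{1/2}Y^{-1}D^{1/2}.$$
By (3.3), $Y^{-2}$ is a Stieltjes matrix. By Lemma 2.4, so are $Y^{-1}$ and $E$. Also, $\operatorname{tr}(EX)=\operatorname{tr}Y/\Phi_m=1$.

By Step 2, we may use first-order conditions, with $d\Phi=\frac12\operatorname{tr}(Y^{-1}d(Y^2))$. Variation of $\omega$ gives $\partial\Phi/\partial\omega_k=Y_{kk}/(2\omega_k)$. These derivatives are equal, so $Y_{kk}=\omega_k\Phi_m$ and
$$(E^{-1})_{kk}=\Phi_m^2.$$

Variation of $t$ gives $\operatorname{tr}(E\,dX)=0$. Differentiating (3.2) with $E$ held fixed, we obtain $\ell=2Et$. Consequently,
$$\ell^TE^{-1}\ell=4t^TEt=\operatorname{tr}(EX)=1.$$
Lemma 2.6 now shows that the scheme (2.7) is admissible and has $\kappa_k=\Phi_m^2$.

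**Step 4.** *The lower estimates in (3.1) hold.*

Take $t_j=(2j-1)/(2m)$ and $\omega_j=1/m$. By (3.3),
$$(Y^{-2}\xi)_j=\tfrac{m^2}4(2\xi_j-\xi_{j-1}-\xi_{j+1}),$$
where now $\xi_0=-\xi_1$ and $\xi_{m+1}=-\xi_m$. The eigenvectors are $(\sin l\pi t_j)_j$, with eigenvalues $m^2\sin^2\frac{l\pi}{2m}$ for $1\le l\le m$.

Hence $\operatorname{tr}Y$ is the first sum in (3.1). This sum is at least $\frac2\pi\sum_{l\le m}l^{-1}\ge\frac2\pi\log m+\frac13$.

**Step 5.** *The upper estimates in (3.1) hold.*

Let $s$ be uniformly distributed on $[0,1]$. Set $\sigma_j=1$ if $s\le t_j$, and $\sigma_j=-1$ otherwise. The random vector $\sigma$ has covariance $X$. Up to sign, it is always a column of the matrix $\Sigma$ with entries $1$ on and below the diagonal and $-1$ above it. Therefore
$$X\preceq\mathbb E\,\sigma\sigma^T=\Sigma D'\Sigma^T$$
for a nonnegative diagonal matrix $D'$ of trace one. It follows that $\Phi\le\|D^{1/2}\Sigma D'^{1/2}\|_1$.

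We estimate this norm as in [10]. Let $P\delta_j=\delta_{j+1}$ for $j<m$, and $P\delta_m=-\delta_1$. Then $\Sigma=2(I-P)^{-1}$ is normal, with singular values $\csc\frac{(2l-1)\pi}{2m}$. Its modulus $|\Sigma|$ commutes with $P$, and so has constant diagonal. Write $\Sigma=|\Sigma|^{1/2}O|\Sigma|^{1/2}$ with $O$ orthogonal. Then
$$\Phi\le\big(\operatorname{tr}(D|\Sigma|)\operatorname{tr}(D'|\Sigma|)\big)^{1/2}=\tfrac1m\operatorname{tr}|\Sigma|,$$
which is the second sum in (3.1).

For $m\ge2$, the two end terms of this sum contribute at most $\sqrt2$. By convexity, the others contribute at most
$$\frac1\pi\int_{\pi/m}^{\pi-\pi/m}\csc s\,ds\le\frac2\pi\log\frac{2m}\pi.$$
Since $\sqrt2+\frac2\pi\log\frac2\pi<\frac65$, the last inequality of (3.1) follows. For $m=1$ it is immediate. $\square$

We return to (1.1). For $p\in\Omega$, put
$$g=u+\gamma f(p)-(I+\nu G)p,\qquad\Delta=\max\{\|x_1-p\|,\|g\|/\tau\}.$$
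For the rates we use the following parameters, which satisfy (C1)–(C3):
$$\beta_n=\frac12,\qquad\alpha_n=\frac2{\tau(n+n_0)},\qquad n_0=\frac{4(1+\nu\|G\|)}\tau.\tag{3.4}$$
Constants $C$ depend only on $\gamma,\rho,\nu,\mu,\|G\|$, the step ratios, the bounds in (C2) and, where it occurs, $b$. They do not depend on $k,m,n$ or the scheme.

**Theorem 3.2.** *Under the assumptions of Section 2, let $\{x_n\}$ be generated by (1.1).*

(1) *If $M_n=M$ comes from a fixed admissible $m$-scheme and (3.4) holds, then*
$$\|x_n-T_kx_n\|\le C\Delta\min\{1,\sqrt{\kappa_k/n}\},\quad k\le m,\ n\ge1.$$

(2) *If $M_n=W_n$ with $0<\lambda_k\le b<1$ and (3.4) holds, then*
$$\|x_n-T_kx_n\|\le C\Delta\min\{1,(n\Lambda_k)^{-1/2}\},\quad k,n\ge1.$$

(3) *If $M_n=Z_n$ and (C1)–(C3) hold, then $x_n$ converges strongly to the unique $x^*\in\Omega$ with*
$$\langle u+\gamma f(x^*)-(I+\nu G)x^*,x-x^*\rangle\le0,\quad\forall x\in\Omega.\tag{3.5}$$
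*With the parameters (3.4), we also have*
$$\frac1N\sum_{n=N}^{2N-1}\ \max_{k\le n/2}\frac{\|x_n-T_kx_n\|^2}{\log_2^2(2k)}\le\frac{C\Delta^2}N,\quad N\ge2.$$

When $\gamma f$ has a potential, $x^*$ is the solution of the optimization problem considered in [18].

*Proof.* **Step 1.** *The sequence is bounded.*

Write (1.1) as $x_{n+1}=\Psi_nx_n$. By (C3), $\Psi_n$ is $(1-\tau\alpha_n)$-Lipschitz, and $\Psi_np=p+\alpha_ng$. Induction gives $\|x_n-p\|\le\Delta$. Consequently,
$$\|x_{n+1}-\beta_nx_n-(1-\beta_n)M_nVx_n\|\le C\Delta\alpha_n.\tag{3.6}$$

**Step 2.** *Every mapping $M$ generated by an admissible scheme satisfies*
$$\|x-Vx\|^2+\kappa_k^{-1}\|x-T_kx\|^2\le C\langle x-MVx,x-p\rangle.\tag{3.7}$$

Put $y=Vx$ and $z=My$. By Lemma 2.1,
$$2\langle x-z,x-p\rangle\ge c_V\|x-y\|^2+\big(\|y-p\|^2-\|z-p\|^2\big)+\|x-z\|^2.$$
All three terms on the right are nonnegative. By (1.2),
$$\kappa_k^{-1}\|y-T_ky\|^2\le\|y-p\|^2-\|z-p\|^2+\|y-z\|^2\le C\langle x-z,x-p\rangle.$$
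Now use $\|x-T_kx\|\le\|y-T_ky\|+2\|x-y\|$ and $\kappa_k\ge1$.

**Step 3.** *Parts (1) and (2) hold.*

We adapt the argument of [16]. The definition of $W_n$ gives
$$\|W_{n+1}y-W_ny\|\le\Lambda_{n+1}\|T_{n+1}y-y\|\le2b^{n+1}\|y-p\|.$$
So in both cases $\|\Psi_{n+1}x_n-\Psi_nx_n\|\le C\Delta n^{-2}$. With $N=n+n_0$, it follows that
$$\|x_{n+2}-x_{n+1}\|\le\frac{N-1}{N+1}\|x_{n+1}-x_n\|+\frac{C\Delta}{n^2}.$$
Multiplying by $N(N+1)$ and summing yields $\|x_{n+1}-x_n\|\le C\Delta/n$. By (3.6), $\|x_n-M_nVx_n\|\le C\Delta/n$.

Part (1) now follows from (3.7) and the trivial bound $\|x_n-T_kx_n\|\le2\Delta$. For part (2), Lemma 2.7 gives $\kappa_k\le2/((1-b)\Lambda_k)$ when $k\le n$. When $k>n$, we have $n\Lambda_k\le nb^n\le C$, and the trivial bound suffices.

**Step 4.** *Part (3) holds.*

Put $a_n=\|x_n-p\|^2$ and $\Gamma_n=\langle x_n-Z_nVx_n,x_n-p\rangle$. Since $Z_nV$ is nonexpansive and fixes $p$, we have $\|x_n-Z_nVx_n\|^2\le2\Gamma_n$. Together with (3.6), this gives
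$$a_{n+1}\le a_n-2\beta_n(1-\beta_n)\Gamma_n+C\Delta^2\alpha_n.\tag{3.8}$$
Under (3.4), summation yields $\sum_{n=N}^{2N-1}\Gamma_n\le C\Delta^2$. The rate follows from (3.7) and Lemma 2.7(2).

The operator $I+\nu G-\gamma f$ is Lipschitz and strongly monotone, and $\Omega$ is closed and convex. So (3.5) has a unique solution, which we take as $p$. Step 1 gives
$$a_{n+1}\le(1-\tau\alpha_n)a_n+2\alpha_n\langle g,x_{n+1}-p\rangle.$$

Suppose that $\Gamma_{n_j}\to0$. By (3.7) and Lemma 2.7(2), the residuals of $V$ and of each $T_k$ tend to zero along $\{x_{n_j}\}$. By demiclosedness, all weak cluster points of this subsequence lie in $\Omega$. Also, $x_{n_j+1}-x_{n_j}\to0$ by (3.6).

Hence (3.5) implies $\limsup\langle g,x_{n_j+1}-p\rangle\le0$. Lemma 2.2 and (3.8) give $a_n\to0$. $\square$

The next two theorems show that parts (1) and (2) are sharp. An *$n$-call method* evaluates $MV$ at $n$ points and then returns a point $\hat x$. Each of these choices is an arbitrary deterministic function of the earlier answers.

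**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional. Fix an admissible $m$-scheme, an index $k$ and a finite number $0<\kappa\le\kappa_k$. There is $n_1$, depending only on the scheme, $k$ and $\kappa$, with the following property. For $n\ge n_1$ and every $n$-call method, there are data as in Section 2 such that $\Omega$ contains a unit vector and*
$$\|\hat x-T_k\hat x\|\ge\frac1{18}\sqrt{\frac\kappa n}.$$

*Proof.* **Step 1.** *We choose plane isometries.*

Let $\varepsilon=(12n)^{-1/2}$. If $\kappa\le9$, use (2.5) with $\xi=\delta_k$ and with $O_k$ a rotation. If $\kappa>9$, Lemma 2.5 provides $\xi$ with $Q(\xi)\le1$ and $\max\{\xi_k^2,\psi_k(\xi)^2\}\ge\kappa$. In this case take the rotation if $\xi_k^2\ge\kappa$, and the reflection otherwise.

In all cases $Q(\xi)\le1$. Let $M_0$ be the real-linear map of $\mathbb C$ that the scheme generates from the $O_j$, and write $\sigma=M_0(1)=|\sigma|e^{i\theta}$. By (2.3) and (2.6), for large $n$,
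$$\operatorname{Re}\sigma\ge1-\varepsilon^2,\qquad|\theta|\le\varepsilon+O(\varepsilon^2).$$

Up to $O(\varepsilon^2)$, the rotation moves $e^{i\theta}$ by $\varepsilon|\xi_k|$, and the reflection moves it by $|\varepsilon\psi_k(\xi)+2\theta|$. Since $\sqrt\kappa-2\ge\sqrt\kappa/3$ for $\kappa>9$, in all cases
$$|e^{i\theta}-O_ke^{i\theta}|\ge\tfrac13\varepsilon\sqrt\kappa-O(\varepsilon^2).\tag{3.9}$$

**Step 2.** *We construct the data.*

Identify $H$ with the complexification of the real space $\ell^2$. Real-linear maps of $\mathbb C$ act on $H$ coordinatewise, and this action is the same in every real orthonormal basis.

For such a basis $e_0,e_1,\dots$, to be chosen in Step 3, let $U$ be the complex-linear isometry with $Ue_l=e_{l+1}$. Put
$$V_1=\frac{1-\varepsilon^2}\sigma I,\quad V_2=\frac{I+U}2,\quad\zeta=\frac{1-\varepsilon^2}{1+\varepsilon^2},\quad p=\sqrt{1-\zeta^2}\,e^{i\theta}\sum_{l\ge0}\zeta^le_l.$$
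The map $V_2$ is firmly nonexpansive. So is $V_1$, because $\operatorname{Re}\sigma\ge1-\varepsilon^2$. Define
$$T_jx=p+O_j(x-p),\qquad Ax=(I-V_1)(x-p),\qquad Bx=(I-V_2)(x-p).$$
Let $T_j=I$ for $j>m$, let $R,F,\Theta,\varphi$ be zero, and take $s_1=s_2=1$. Then $A$ and $B$ are 1-inverse strongly monotone, $\|p\|=1$ and $p\in\Omega$.

We have $MVx=p+M_0V_1V_2(x-p)$, and $M_0V_1$ multiplies $e^{i\theta}e_l$ by $1-\varepsilon^2$. By the choice of $\zeta$, all coordinates of $p-M_0V_1V_2p$ except the first cancel. This leaves
$$MVx=M_0V_1V_2x+\varepsilon e^{i\theta}e_0.\tag{3.10}$$

**Step 3.** *We choose the basis,* following Nemirovsky's adversary argument [12].

Fix $e_0$. At the $j$-th call, choose $e_{3j-2}$ and $e_{3j-1}$ so that the real and imaginary parts of the query lie in the span of $e_0,\dots,e_{3j-1}$. Then choose $e_{3j}$. The answer (3.10) is now determined.

Finally, choose $e_{3n+1}$ and $e_{3n+2}$ in the same way for $\hat x$, and complete the basis. The coordinates of $\hat x$ with index at least $3n+3$ vanish, so
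$$\|\hat x-T_k\hat x\|=\|(I-O_k)(\hat x-p)\|\ge\zeta^{3n+3}\,|e^{i\theta}-O_ke^{i\theta}|.$$
Since $\zeta^{3n+3}\to e^{-1/2}$ and $e^{-1/2}/(3\sqrt{12})>1/18$, the result follows from (3.9). $\square$

**Theorem 3.4.** *Let $k\ge2$, $N\ge1$ and $\lambda_j\in(0,1)$. There are data in $\mathbb R^2$, with $G=I$ and $\Delta=1$, for which (1.1) with $M_n=W_n$ satisfies*
$$\|x_n-T_kx_n\|\ge\tfrac16\min\{1,(N\Lambda_k)^{-1/2}\},\quad n\le N,$$
*for all $\alpha_n,\beta_n\ge0$ obeying (C3).*

*Proof.* In $\mathbb C$, take $V=G=I$, $f=0$, $\rho=0$, $\mu=1$, $u=1+\nu$ and $x_1=1$. Put $\varepsilon=\frac13\min\{1,(N\Lambda_k)^{-1/2}\}$ and
$$T_kz=e^{i\varepsilon}z,\qquad T_{k-1}z=e^{-i\lambda_k\varepsilon}z,\qquad T_j=I\ \text{ otherwise}.$$
Then $\Omega=\{0\}$, and $W_n$ is multiplication by a number $\sigma_n$ with $|\sigma_n|\le1$.

We have $\sigma_n=1$ for $n<k-1$, and $|1-\sigma_{k-1}|\le\varepsilon$. For $n\ge k$, the first-order terms cancel:
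$$|1-\sigma_n|=\Lambda_{k-1}\big|1-\lambda_ke^{i(1-\lambda_k)\varepsilon}-(1-\lambda_k)e^{-i\lambda_k\varepsilon}\big|\le\tfrac12\Lambda_k\varepsilon^2.$$

The point $x_{n+1}$ is a convex combination of $1$, $x_n$ and $\sigma_nx_n$. Hence $|x_{n+1}-1|\le|x_n-1|+|1-\sigma_n|$, and $|x_n-1|\le\frac13+\frac1{18}$ for $n\le N$. Therefore
$$|x_n-T_kx_n|\ge\tfrac{11}{18}\cdot2\sin\tfrac\varepsilon2\ge\tfrac\varepsilon2.\qquad\square$$

We record two consequences.

**Corollary 3.5.** *Suppose that $\lambda_j\le b<1$, as in [18], and that $k\ge\max\{2,\log N/\log(1/b)\}$. Then there is a plane instance with $\Delta=1$ on which the W-mapping algorithm has $\|x_n-T_kx_n\|\ge1/6$ for all $n\le N$, for all nonnegative control parameters obeying (C3).*

*Proof.* Here $N\Lambda_k\le1$, so Theorem 3.4 gives the claim. $\square$

**Corollary 3.6.** *Let $m\ge2$. With an optimal scheme from Theorem 3.1 and the parameters (3.4), the iteration (1.1) satisfies*
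$$\max_{k\le m}\|x_n-T_kx_n\|\le C\Delta\frac{\log m}{\sqrt n}.$$
*Conversely, fix any admissible $m$-scheme, and let $H$ be separable and infinite-dimensional. For all sufficiently large $n$, every $n$-call method has an instance with a solution of norm one on which*
$$\max_{k\le m}\|\hat x-T_k\hat x\|\ge\frac{\log m}{9\pi\sqrt n}.$$

*Proof.* Combine (3.1) with Theorems 3.2(1) and 3.3. $\square$

## 4. Numerical Examples

**Example 4.1.** We have $\kappa^*(2)=27/16$, and an optimal mapping is
$$M=-\tfrac19I+\tfrac49T_1+\tfrac23T_2\big(\tfrac23I+\tfrac13T_1\big).$$

*Solution.* For $t=(\frac38,\frac58)$ and $\omega=(\frac12,\frac12)$, the eigenvalues of $D^{1/2}XD^{1/2}$ are $\frac34$ and $\frac3{16}$. Thus $\kappa^*(2)\ge\Phi^2=\frac{27}{16}$.

The displayed mapping is (2.7) for the Stieltjes matrix
$$E=\frac29\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad\ell=\Big(\frac29,\frac23\Big)^T.$$
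Here $\ell^TE^{-1}\ell=1$ and $(E^{-1})_{kk}=\frac{27}{16}$, so Lemma 2.6 applies. $\square$

**Example 4.2.** Explicit convex combinations attain the leading constant in Theorem 3.1. Put $K_m=\sum_{j=1}^m(2j-1)^{-1}$ and
$$v_j=\frac x{2j-1}+\sum_{i=1}^{j-1}\frac{2w_i}{4(j-i)^2-1},\qquad w_j=\frac{v_j+T_jv_j}2,\qquad Mx=\frac1{K_m}\sum_{j=1}^m\frac{w_j}{2(m-j)+1}.$$
Then $\max_k\kappa_k\sim\frac4{\pi^2}\log^2m$.

*Solution.* Give each pair of integers $i<j$ that meets $\{1,\dots,m\}$ the weight $2K_m^{-1}/(4(j-i)^2-1)$. Merge the integers $\le0$ into the node $0$, and those $>m$ into the node $m+1$. The sums telescope, and the result is a unit flow that generates $M$.

Extend $\psi$ by zero, and write $\sqrt{1-z}\sum_j\psi_jz^j=\sum_{j\ge1}\phi_jz^j$. We use the Fourier series
$$\sum_{l\ge1}\frac{4(1-\cos l\theta)}{4l^2-1}=\frac\pi2|1-e^{i\theta}|.$$
By Parseval's identity, (2.8) becomes $\psi^TE\psi=\frac\pi{8K_m}\sum_j\phi_j^2$.

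Since $\psi_k=\sum_{l<k}\binom{2l}l4^{-l}\phi_{k-l}$, Cauchy–Schwarz and Stirling's formula give
$$\kappa_k\le\frac{8K_m}\pi\sum_{l<m}\binom{2l}l^216^{-l}\sim\frac4{\pi^2}\log^2m.$$
Theorem 3.1 gives the reverse estimate. $\square$

**Numerical result.** The table lists $\max_k\kappa_k$. The cyclic product is the flow along a single path, so $\kappa_k=4k(m+1-k)/(m+1)$. The intervals are the squares of the two sums in (3.1), rounded outward.

| $m$ | $W_m$, $\lambda_k=\frac12$ | Cyclic product of $\frac12(I+T_k)$ | Arithmetic mean | Optimal scheme |
|---|---|---|---|---|
| 2 | $8$ | $8/3$ | 2 | $27/16$ |
| 10 | $2^{11}$ | $120/11$ | 10 | $[4.1,\ 5.9]$ |
| 100 | $2^{101}$ | $\approx101$ | 100 | $[11.9,\ 15.2]$ |
| 1000 | $2^{1001}$ | $\approx1001$ | 1000 | $[24.1,\ 28.8]$ |
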